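\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\def\Ln{\mathcal{L}_n}
\def\sref{s_{\mathrm{ref}}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Progressive hedging with one Newton step per iteration, up to a logarithmic overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total work that an inexact Progressive Hedging Algorithm spends on its subproblems. The setting is a solvable monotone Stochastic Variational Inequality with finitely many scenarios, whose constraint sets are described by self-concordant barriers of parameter $\nu$ and whose mappings have Lipschitz Jacobians. For every proximal parameter $r>0$, we give an implementation by Newton steps on smoothed subproblems that keeps the standard iteration bounds up to a constant factor. After a one-time initialization, the $K$ iterations that it takes to reach residual $\epsilon$ cost $K+O(\nu\log(1/\epsilon))$ Newton steps per scenario, in expectation over the scenarios, as $\epsilon\to0$. No strong monotonicity or nondegeneracy is assumed. For affine mappings and bounded constraint sets, with a start at the analytic centers, the overhead does not depend on the scenario tree, and $r$ and the size of the data enter it only through a logarithm. For affine mappings we also bound the number of matrix factorizations, which grows only like $\sqrt K$ up to logarithmic terms.
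\end{abstract}

\section{Introduction}\label{intro}

Stochastic variational inequalities (SVI), in the multistage form of Rockafellar and Wets \cite{RW17}, cover both the optimality conditions of stochastic programs and equilibria between agents who act while information is being revealed. The \textit{progressive hedging algorithm} (PHA) \cite{RW91,RS19} solves them by decomposition. At each iteration it solves, for every scenario $\xi$, a regularized variational inequality
\begin{equation}\label{sub}
-F(\bar x,\xi)-w_k(\xi)+r(x_k(\xi)-\bar x)\in N_{C(\xi)}(\bar x),
\end{equation}
and then it takes conditional expectations of the answers. The scheme is a proximal point method \cite{Roc76} for a partial inverse \cite{Spi83}, so its iteration count is well understood. Its cost, however, is concentrated in the subproblems \eqref{sub}.

Buscaglia, Lotito and Parente \cite{BLP23} showed that \eqref{sub} only has to be solved up to a fixed relative error, using the hybrid proximal methods of \cite{SS99,SS01,PLS08}. They tested two inner solvers. A fixed-point iteration is guaranteed to converge when $r$ exceeds the Lipschitz constant of $F$, but such values of $r$ made the outer iteration very slow. A semismooth Newton method was much faster, and they suggested that a single Newton iteration might already produce a small error. They also reported instability for small $r$. Indeed, the undamped method can cycle on strictly convex quadratic programs in three variables \cite{CHR15}. This leads to a question: \textit{can progressive hedging be run, for an arbitrary $r$ and with a global guarantee, at the price of about one Newton step per scenario and iteration?}

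Inexact versions of the PHA have since been given inertial and anchoring terms \cite{CHZ24}, semidefinite metrics \cite{LRS26}, and lagged tests for which the inner loop is proved to be finite \cite{ZYS26}. The inner loop can also be avoided by changing the outer iteration, through explicit prediction-correction steps \cite{YZ22} or a nonsymmetric metric \cite{BLP26}. As far as we know, the question above has remained open. The usual estimates multiply the number of outer iterations by the cost of a subproblem, and that cost grows with the conditioning or with the number of constraints.

The aim of this work is to show that the two costs can be \emph{added}. We apply Newton's method to a barrier smoothing of \eqref{sub}, in place of the semismooth equation. Suppose for instance that $F(\cdot,\xi)$ is affine and monotone and that $C(\xi)$ is a polytope with $\nu$ inequalities. Starting from the analytic centers, the $K$ iterations needed to reach residual $\epsilon$ then take
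\begin{equation}\label{headline}
K+O\big(\nu\log(2\nu\mu_0/\epsilon^2)\big)
\end{equation}
Newton steps per scenario in expectation. Here $\mu_0\ge\epsilon^2/\nu$ is the initial barrier parameter, and the hidden constant depends only on the relative tolerance. The overhead in \eqref{headline} has the order of the classical long-step interior-point bound for solving \emph{one} scenario problem \emph{once}. Theorem \ref{main} covers general barriers and nonlinear mappings.

The proof rests on two observations. First, the number of Newton steps needed to pass from one subproblem to the next is controlled by the monotonicity gap of the barrier gradient between the two solutions (Proposition \ref{track}). Second, the same gap is subtracted from the squared residual of the PHA (Proposition \ref{phase}). Hence the subproblems can be expensive only a limited number of times before the residual is halved.

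Several ingredients are known. Barriers have been combined with scenario decomposition in \cite{Zha05,LTZ10}, where Newton's method acts on a smoothed dual function and so couples the scenarios. They have been combined with ADMM for linear programs in \cite{LMYZ21}, and with hybrid proximal steps, without decomposition, in \cite{MSS15}. One Newton step per ADMM iteration is analyzed for smooth strongly convex problems in \cite{MSLR16}, and warm starts of interior-point methods in \cite{YW02}. Counting Newton steps by length in the barrier metric follows \cite{NT02}, delayed updating of the Newton matrix goes back to \cite{Kar84}, and the monotonicity of the exact proximal residual is classical \cite{BL78}. Our contribution is the link between the inner cost and the decrease of that residual, and the additive bound that results.

\section{Preliminaries}\label{prelim}

Let $\Xi$ be a finite set of scenarios with probabilities $p(\xi)\ge p_{\min}>0$. We write $|\cdot|$ for the Euclidean norm and $\Ln$ for the space of functions $x:\Xi\to\R^n$, with the norm $\|x\|^2=\E|x(\xi)|^2$. The \textit{nonanticipativity} subspace $\N\subset\Ln$ consists of the functions whose component at each stage depends only on the previous observations, and $\M=\N^\perp$. The \textit{SVI in extensive form} asks for $x\in\N$ and $w\in\M$ with
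\begin{equation}\label{svi}
-F(x(\xi),\xi)-w(\xi)\in N_{C(\xi)}(x(\xi)),\qquad \xi\in\Xi.
\end{equation}
We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] Problem \eqref{svi} has a solution.
\item[(A2)] Each $F(\cdot,\xi)$ is continuously differentiable. It is monotone on $C(\xi)$, and its Jacobian is Lipschitz on $C(\xi)$ with a known constant $\Lambda\ge0$. In the affine case we take $\Lambda=0$.
\item[(A3)] $C(\xi)=\{y\in E_\xi: A_\xi y+a_\xi\in D_\xi\}$, where $E_\xi$ is an affine subspace and $D_\xi$ is a closed convex set that contains no line and has a self-concordant barrier $b_\xi$ of parameter at most $\nu$, with $\nu\ge1$. Some $y\in E_\xi$ satisfies $A_\xi y+a_\xi\in\inte D_\xi$.
\end{itemize}
Every nonempty polyhedron satisfies (A3), with $E_\xi$ its affine hull and $\nu$ at most the number of its inequalities (or $\nu=1$ if there are none). Strictly feasible second-order cone and semidefinite constraints are covered too. We do not require a point that is both strictly feasible and nonanticipative.

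Fix $r>0$ and put $F_r=F/r$ and $h=\Lambda/r$. We identify $(x,w)\in\N\times\M$ with $z=x-r^{-1}w$, and we call $Z^*$ the solution set of \eqref{svi} in this variable. The exact PHA computes the unique $\bar x\in\Ln$ with
\begin{equation}\label{exact}
z(\xi)-\bar x(\xi)\in F_r(\bar x(\xi),\xi)+N_{C(\xi)}(\bar x(\xi)),\qquad\xi\in\Xi,
\end{equation}
and moves to $(P_\N\bar x,\,w+rP_\M\bar x)$. The length of this step in the variable $z$ is the \textit{residual}
$$\res(z)=\|x-\bar x\|.$$
It is a continuous function that vanishes exactly on $Z^*$. With $R=\dist(z_0,Z^*)$, the standard guarantee for the exact PHA is $\res(z_k)\le\epsilon$ after $R^2/\epsilon^2$ iterations.

For a barrier $b$ of $D$ and $s\in\inte D$, let $\|e\|_s=\langle\nabla^2b(s)e,e\rangle^{1/2}$, with dual norm $\|\cdot\|_s^*$. We use the following facts \cite[Sections 4.1--4.2]{Nes04}. If $t=\|s'-s\|_s<1$, then $s'\in\inte D$ and
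\begin{gather}
(1-t)^2\nabla^2b(s)\preceq\nabla^2b(s')\preceq(1-t)^{-2}\nabla^2b(s),\label{S1}\\
\|\nabla b(s')-\nabla b(s)-\nabla^2b(s)(s'-s)\|_s^*\le t^2/(1-t).\label{S2}
\end{gather}
For all $s,s'\in\inte D$ and $s''\in D$,
\begin{gather}
\langle\nabla b(s')-\nabla b(s),s'-s\rangle\ge\psi(\|s'-s\|_s),\qquad \psi(t):=t^2/(1+t),\label{S3}\\
\|\nabla b(s)\|_s^*\le\sqrt\nu,\qquad\langle\nabla b(s),s''-s\rangle\le\nu.\label{S4}
\end{gather}
The last inequality is stable under errors in the gradient.

\begin{lemma}\label{enl}
If $\|g-\nabla b(s)\|_s^*\le1/4$, then $\langle g,s''-s\rangle\le2\nu$ for all $s''\in D$.
\end{lemma}
\begin{proof}
Let $e=s''-s$, $t=\|e\|_s$ and $s'=s+e/3$. By \eqref{S4}, $\langle\nabla b(s'),e\rangle\le3\nu/2$. By \eqref{S3}, $\langle\nabla b(s')-\nabla b(s),e\rangle\ge t^2/(3+t)$. Hence $\langle g,e\rangle\le 3\nu/2+t/4-t^2/(3+t)$. The last two terms add up to at most $0$ if $t\ge1$, and to at most $1/4$ otherwise.
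\end{proof}

\section{Progressive Hedging with Newton steps}\label{sec:alg}

We fix the constants
$$\omega=1/200,\qquad\beta=4\omega^2,\qquad q=\lceil4\sqrt\nu/\omega\rceil,\qquad\theta=2^{-1/q}.$$
They have been chosen for ease of verification. The letter $c$ denotes absolute constants. The barrier parameter $\mu$ will always satisfy $0<\mu\le\mu_0$, where $h^2\mu_0\le1$. This is no restriction in the affine case.

\subsection{The algorithm}

Consider one scenario and drop $\xi$ from the notation. Let $E^0$ be the linear subspace parallel to $E$. We write $s=Ay+a$, $s'=Ay'+a$, and so on. A \textit{state} for $(z,\mu)$ is a triple $\pi=(y,f,g)$ with $y\in E$, $s\in\inte D$ and
\begin{equation}\label{state}
z-y-f-\mu A^\top g\ \perp\ E^0.
\end{equation}
Its \textit{defect} $\eta\ge0$ is given by
$$\eta^2=|f-F_r(y)|^2/\mu+\big(\|g-\nabla b(s)\|_s^*\big)^2,$$
and the state is \textit{centered} if $\eta\le\beta$. A state of defect zero solves the barrier version of \eqref{exact}.

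Each scenario stores a point $\sref$ with $\|s-\sref\|_{\sref}\le\omega$, and the matrix $W=\nabla^2b(\sref)$. Initially $\sref=s$, and $\sref$ is reset to $s$ whenever an accepted step violates this inequality. The \textit{Newton step} from $\pi$ toward $z'$ is the triple $\pi^+=(y^+,f^+,g^+)$, with $y^+\in E$, that solves
\begin{equation}\label{newton}
\begin{gathered}
f^+=F_r(y)+F_r'(y)(y^+-y),\qquad g^+=\nabla b(s)+W(s^+-s),\\
z'-y^+-f^+-\mu A^\top g^+\ \perp\ E^0.
\end{gathered}
\end{equation}
This is one linear system on $E^0$. Its matrix $I+F_r'(y)+\mu A^\top WA$ has a positive definite symmetric part on $E^0$. We measure a displacement $\Delta\in E^0$ from $y$ by
$$t(\Delta)=\|A\Delta\|_s,\qquad \ell(\Delta)^2=h|\Delta|^2/\sqrt\mu,\qquad\lambda(\Delta)^2=t(\Delta)^2+\ell(\Delta)^2.$$
The following procedure turns a centered state for $(z,\mu)$ into one for $(z',\mu)$.

\begin{algorithm}[H]
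\caption{$\mathrm{Track}(\pi,z,z')$}\label{algT}
\begin{enumerate}
\item Compute the Newton step $\pi^+$ from $\pi$ toward $z'$. If $\lambda(y^+-y)\le\omega$, accept it and return $\pi^+$.
\item Otherwise reject it. Set $z^m=(z+z')/2$ and $\pi^m=\mathrm{Track}(\pi,z,z^m)$, and return $\mathrm{Track}(\pi^m,z^m,z')$.
\end{enumerate}
\end{algorithm}

In the main algorithm every scenario holds a state, so that $y$ and $f$ are elements of $\Ln$. We write $z_k=x_k-r^{-1}w_k$.

\begin{algorithm}[H]
\caption{Newton Progressive Hedging Algorithm}\label{algN}
\begin{enumerate}
\item \textit{Initialization:} Choose $r>0$, $\sigma\in(0,1)$, $\epsilon\ge0$, $x_0\in\N$, $w_0\in\M$, $\mu_0>0$ with $h^2\mu_0\le1$, and a centered state for each $(z_0(\xi),\mu_0)$. Set $k=0$, $\mu=\mu_0$.
\item \textit{Test:} Let $\delta(\xi)=F_r(y(\xi),\xi)-f(\xi)$ and $d=x_k-P_\N y+P_\M(y-\delta)$. If $\|d\|+2\sqrt{\nu\mu}\le\epsilon$, STOP. Otherwise, go to Step 4 if
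\begin{equation}\label{test}
5\nu\mu\le\sigma^2\|d\|^2,
\end{equation}
and to Step 3 if not.
\item \textit{Barrier reduction:} Repeat $q$ times: replace $\mu$ by $\theta\mu$ and, in each scenario, replace $g$ by $g/\theta$ and accept the Newton step toward $z_k(\xi)$. Go to Step 2.
\item \textit{Actualization:} Set
$$x_{k+1}=P_\N(y-\delta),\qquad w_{k+1}=w_k+rP_\M y.$$
In each scenario replace $\pi$ by $\mathrm{Track}(\pi,z_k(\xi),z_{k+1}(\xi))$. Set $k:=k+1$ and go to Step 2.
\end{enumerate}
\end{algorithm}

Step 3 halves $\mu$. We call \textit{iteration} an execution of Step 4, and \textit{phase} a maximal part of the run without barrier reductions. The initialization is discussed in Section \ref{sec:impl}.

With $\hat w=y$ and $\hat x=y-\delta$, Step 4 is the simple actualization formula of \cite{BLP23}. The difference is that we allow the enlargement error $\varepsilon=2\nu\mu$, which is present in \cite{SS99,SS01} and set to zero in \cite{BLP23}. Condition \eqref{test} implies the relative error criterion $\|\delta\|^2+2\varepsilon\le\sigma^2\|d\|^2$. For affine mappings, $\delta=0$ after the first Newton step, and Step 4 is then the update of the PHA itself. The scenarios exchange only vectors.

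We first check that the algorithm is well defined.

\begin{proposition}\label{step}
Let $\pi$ be a state for $(z,\mu)$ with defect $\eta$, let $\pi^+$ be given by \eqref{newton}, and evaluate $t,\ell,\lambda$ at $y^+-y$.
\begin{itemize}
\item[(i)] Both $\lambda$ and $|y^+-y|/\sqrt\mu$ are at most $1.02\,(\eta+|z'-z|/\sqrt\mu)$.
\item[(ii)] If $\lambda\le\omega$, then $\pi^+$ is a state for $(z',\mu)$ whose defect satisfies $\eta_+^2\le16\omega^2t^2+\ell^4/4\le\beta^2$.
\item[(iii)] If some centered state $\pi'$ for $(z',\mu)$ has $\lambda(y'-y)\le\omega/2$, then $\lambda\le\omega$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{S1}, $(1-\omega)^2\nabla^2b(s)\preceq W\preceq(1-\omega)^{-2}\nabla^2b(s)$. Together with \eqref{S2} and (A2), this gives, for $y'\in E$ with $\lambda(y'-y)\le\omega$,
\begin{equation}\label{rem}
\begin{aligned}
|F_r(y')-F_r(y)-F_r'(y)(y'-y)|/\sqrt\mu&\le\ell(y'-y)^2/2,\\
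\|\nabla b(s')-\nabla b(s)-W(s'-s)\|_s^*&\le3.1\,\omega\,t(y'-y).
\end{aligned}
\end{equation}
The dual norms at $s$ and $s'$ differ by a factor of at most $(1-\omega)^{-1}$. Taking $y'=y^+$ proves (ii).

Now let $\pi'$ be any state for $(z',\mu)$, and put
$$e=f'-F_r(y)-F_r'(y)(y'-y),\qquad e'=g'-\nabla b(s)-W(s'-s),$$
and $\varrho^2=|e|^2/\mu+(\|e'\|_s^*)^2$. Subtract \eqref{state} for $\pi'$ from \eqref{newton} and multiply by $\Delta=y^+-y'\in E^0$. Since $\langle F_r'(y)\Delta,\Delta\rangle\ge0$, we get
$$|\Delta|^2+\mu\langle WA\Delta,A\Delta\rangle\le\langle e,\Delta\rangle+\mu\langle e',A\Delta\rangle.$$
Using $h\sqrt\mu\le1$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{pert}
\lambda(\Delta)\le\big(|\Delta|^2/\mu+\|A\Delta\|_s^2\big)^{1/2}\le(1-\omega)^{-2}\varrho\le1.02\,\varrho.
\end{equation}
The choice $\pi'=(y,f+z'-z,g)$ gives (i). In the situation of (iii), \eqref{rem} yields $\varrho\le\beta/(1-\omega)+3.1\,\omega^2/2\le6\omega^2$. Then $\lambda\le\omega/2+7\omega^2\le\omega$ by \eqref{pert}.
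\end{proof}

By (i), Track accepts its step whenever $|z'-z|\le\omega\sqrt\mu/2$. So the recursion is finite, and by (ii) all the states it produces are centered. In Step 3, the triple $(y,f,g/\theta)$ is a state for $(z,\theta\mu)$. Since $\theta^{-1}-1\le1/q$, by \eqref{S4} its defect is at most $\beta/\theta+\sqrt\nu/q\le\omega/2$. Hence the ensuing Newton step has $\lambda\le\omega$ and gives a centered state.

\subsection{The outer iteration}

At each execution of Step 2, with $z=z_k$, define
$$u=z+\delta-y,\qquad v=d+\delta,\qquad\hat z=z-d.$$
A direct computation gives
\begin{equation}\label{pinv}
\hat z=P_\N y+P_\M u,\qquad v=P_\N u+P_\M y,
\end{equation}
and Step 4 reads $z_{k+1}=z_k-v$. Also $\|\delta\|\le\beta\sqrt\mu$, and \eqref{state} says that in each scenario
\begin{equation}\label{uform}
u-F_r(y)-\mu A^\top g\ \perp\ E^0.
\end{equation}
Put $\bar\sigma=(1+\sigma)/(1-\sigma)$. The next result is the usual analysis of hybrid proximal methods, adapted to our test.

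\begin{proposition}\label{outer}
At each execution of Step 2, both $\|d\|$ and $\|v\|$ differ from $\res(z_k)$ by at most $2\sqrt{\nu\mu}$. At each iteration, $\res(z_k)$ and $\|v\|$ are at most $(1+\sigma)\|d\|$, and
\begin{equation}\label{fejer}
\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-(1-\sigma^2)\|d\|^2\qquad\text{for all }z^*\in Z^*.
\end{equation}
If $0<\epsilon\le\sqrt{\nu\mu_0}$, the algorithm stops at a point with $\res(z_K)\le\epsilon$ after $K$ iterations and $J$ phases, where
\begin{equation}\label{KJ}
K\le\frac{\bar\sigma R^2}{\epsilon^2},\qquad J\le\log_2\frac{100\,\nu\mu_0}{\sigma^2\epsilon^2},
\end{equation}
and $\mu\ge\sigma^2\epsilon^2/(50\nu)$ throughout. If $\epsilon=0$, every phase is finite, and the iterates converge to a point of $Z^*$ or remain at one.
\end{proposition}
\begin{proof}
Let $y',u'\in\Ln$ satisfy $u'(\xi)\in F_r(y'(\xi),\xi)+N_{C(\xi)}(y'(\xi))$ for all $\xi$. By \eqref{uform}, Lemma \ref{enl} and monotonicity,
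\begin{equation}\label{epsmon}
\langle u-u',y-y'\rangle\ge-2\nu\mu.
\end{equation}
Taking $(y',u')=(\bar x,z-\bar x)$ gives $\|y-\bar x\|^2\le\langle\delta,y-\bar x\rangle+2\nu\mu$, so
\begin{equation}\label{near}
\|y-\bar x\|\le\|\delta\|+\sqrt{2\nu\mu}.
\end{equation}
The vectors $d$ and $v$ lie within $\|\delta\|$ of $x_k-P_\N y+P_\M y$, whose norm is $\|x_k-y\|$. This proves the first claim. Under \eqref{test} we have $\|\delta\|\le2\sqrt{\nu\mu}\le\sigma\|d\|$, which gives the bounds by $(1+\sigma)\|d\|$.

Next take $(y',u')=(x^*,-r^{-1}w^*)$ for a solution $(x^*,w^*)$. By \eqref{pinv}, inequality \eqref{epsmon} becomes $\langle v,\hat z-z^*\rangle\ge-2\nu\mu$. Therefore
$$\|z_k-v-z^*\|^2\le\|z_k-z^*\|^2-2\langle v,d\rangle+\|v\|^2+4\nu\mu=\|z_k-z^*\|^2-\|d\|^2+\|\delta\|^2+4\nu\mu,$$
and \eqref{test} yields \eqref{fejer}.

An iteration is performed only if $(1+\sigma)\|d\|>\epsilon$, so \eqref{fejer} bounds $K$. When Step 3 is entered, the failure of \eqref{test} gives
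\begin{equation}\label{fail}
\max\{\epsilon,\res(z_k)\}\le\|d\|+2\sqrt{\nu\mu}\le5\sqrt{\nu\mu}/\sigma.
\end{equation}
This proves the bounds on $\mu$ and $J$. For $\epsilon=0$, the phases are finite by \eqref{test} and \eqref{fejer}. If there are infinitely many iterations, then $\res(z_k)\to0$, and \eqref{fejer} gives convergence to a point of $Z^*$. Otherwise \eqref{fail} with $\mu\to0$ shows that the last iterate belongs to $Z^*$.
\end{proof}

We record two consequences. Summing over all iterations,
\begin{equation}\label{sumv}
\sum_k\|z_{k+1}-z_k\|^2\le\bar\sigma R^2.
\end{equation}
By \eqref{fail}, at the first test of every phase other than the initial one,
\begin{equation}\label{start}
\|v\|\le5\sqrt{2\nu\mu}/\sigma+2\sqrt{\nu\mu}\le10\sqrt{\nu\mu}/\sigma.
\end{equation}

\subsection{The cost of the subproblems}

Consider a call $\pi'=\mathrm{Track}(\pi,z,z')$ in one scenario. We associate with it the numbers
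$$G=\langle g'-g,s'-s\rangle,\qquad\gamma=h|z'-z|^2/\sqrt\mu.$$
The \textit{gap} $G$ depends only on the two end states, and $\gamma$ vanishes for affine mappings. Let $\varphi(\gamma)=\min\{\gamma,\gamma^2\}$. The following proposition bounds the cost of the call in terms of these numbers. It contains no Lipschitz constant of $F$.

\begin{proposition}\label{track}
Suppose that the call computes $n$ Newton steps, accepted or rejected, and let $\eta,\eta'$ be the defects of the centered states $\pi,\pi'$. There is a number $X\ge0$ such that
\begin{equation}\label{charge}
n-1\le cX,\qquad \eta'^{\,2}\le X/250,\qquad X\le2G+8\eta^2+c\,\varphi(\gamma).
\end{equation}
If $h=0$, then also $n-1\le c\sqrt X$, and the values $t(y^+-y)$ of the accepted steps add up to at most $16\sqrt X$.
\end{proposition}
\begin{proof}
Items 1--3 below apply to every call in the recursion. We evaluate $t$ and $\ell$ at $y'-y$, and we use $\beta^2=4\cdot10^{-4}\omega^2$.

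\medskip\noindent\textit{1. Two centered states.} Let $\tau=\max\{\|s'-s\|_s,\|s'-s\|_{s'}\}$. By \eqref{S3}, $G\ge\psi(\tau)-2\beta\tau$. If $\tau\ge1/4$, then $\psi(\tau)/2\ge2\beta\tau$. If $\tau\le1/4$, then $\psi(\tau)/2-2\beta\tau\ge0.4\tau^2-2\beta\tau\ge-3\beta^2$. Hence
\begin{equation}\label{C1}
G\ge\psi(t)/2-3\beta^2.
\end{equation}
Subtract the relations \eqref{state} for $\pi$ and $\pi'$ and multiply by $y'-y$. Monotonicity of $F_r$ and \eqref{C1} give
$$|y'-y|^2\le\big(|z'-z|+2\beta\sqrt\mu\big)|y'-y|+3\beta^2\mu.$$
So $|y'-y|\le|z'-z|+4\beta\sqrt\mu$ and, since $h\sqrt\mu\le1$,
\begin{equation}\label{C2}
\ell^2\le2\gamma+32\beta^2.
\end{equation}

\medskip\noindent\textit{2. A rejection forces $G+\gamma$ to be large.} Say that a call is \textit{rejected} if its first Newton step is. In that case $t^2+\ell^2>\omega^2/4$ by Proposition \ref{step}(iii), and thus $\psi(t)+\ell^2\ge\psi(\omega/2)$. By \eqref{C1} and \eqref{C2},
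\begin{equation}\label{rej}
G+\gamma\ge\psi(\omega/2)/2-19\beta^2\ge\omega^2/9.
\end{equation}

\medskip\noindent\textit{3. Bisection halves the total gap.} Let a rejected call have intermediate state $\pi^m$, and let $G_1,G_2$ be the gaps of its two subcalls. The average $(\tilde y,\tilde f,\tilde g)$ of $\pi$ and $\pi'$ satisfies \eqref{state} for $z^m$, as does $\pi^m$. With $\Delta=y^m-\tilde y$, we obtain
$$|\Delta|^2+\langle f^m-\tilde f,\Delta\rangle+\mu\langle g^m-\tilde g,s^m-\tilde s\rangle=0.$$
Write $f^m-\tilde f=F_r(y^m)-F_r(\tilde y)+e$. The three states are centered, and $F_r(\tilde y)$ lies within $h|y'-y|^2/8$ of $(F_r(y)+F_r(y'))/2$. So \eqref{C2} gives
$$|e|/\sqrt\mu\le2\beta+\ell^2/8\le3\beta+\gamma/4.$$
By monotonicity,
$$\langle g^m-\tilde g,s^m-\tilde s\rangle\le\frac{|e||\Delta|-|\Delta|^2}{\mu}\le\frac{|e|^2}{4\mu}\le\frac92\beta^2+\frac{\gamma^2}{32}.$$
By the parallelogram law, the left side equals $(G_1+G_2)/2-G/4$. Therefore
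$$G_1+G_2\le G/2+9\beta^2+\gamma^2/16.$$
Each subcall has $\gamma/4$ in place of $\gamma$. Consequently the quantity $Q=G+\gamma+\gamma^2-6\beta^2$ satisfies
\begin{equation}\label{halve}
Q_1+Q_2\le Q/2.
\end{equation}
Moreover, $Q\ge-9\beta^2$ for every call by \eqref{C1}, and $Q\ge\omega^2/10$ for a rejected call by \eqref{rej}.

\medskip\noindent\textit{4. Counting the rejections.} For a rejected call, let $j$ be the number of rejected steps in it and in all its descendants, and let $U=16\sqrt Q/\omega$, so that $U\ge5$. We claim that
\begin{equation}\label{count}
j\le U-1,
\end{equation}
and we argue by induction on the finite recursion tree. If neither subcall is rejected, then $j=1$. If only one is, say the first, then \eqref{halve} gives $Q_1\le Q/2+9\beta^2\le0.64\,Q$. Hence $j\le1+(U_1-1)\le0.8\,U\le U-1$. If both are rejected, then $\sqrt{Q_1}+\sqrt{Q_2}\le\sqrt Q$ by \eqref{halve}, and $j\le1+(U_1-1)+(U_2-1)\le U-1$. This proves the claim. The call computes $n=2j+1$ steps and accepts $j+1$ of them.

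\medskip\noindent\textit{5. The number $X$ for a rejected call.} Put $X=G+\gamma$, so that $X\ge\omega^2/9$. Then $\eta'^{\,2}\le\beta^2\le X/250$. By \eqref{C1}, $\gamma\le X+3\beta^2\le2X$. Hence $Q\le X+4X^2\le cX^2$, and \eqref{count} gives $n-1\le cX$. Next, $X=2G+(2\gamma-X)$. The term in parentheses is positive only if $\gamma>\omega^2/18$, and then it is at most $36\omega^{-2}\varphi(\gamma)$. This proves \eqref{charge}. If $h=0$, then $Q\le X$, and the last assertions follow from \eqref{count} because each accepted step has $t\le\omega$.

\medskip\noindent\textit{6. The number $X$ when the first step is accepted.} Now $n=1$ and $\pi'=\pi^+$. Put $X=t^2+\ell^4/\omega^2$. Then $t\le\sqrt X$, and Proposition \ref{step}(ii) gives $\eta'^{\,2}\le16\omega^2X\le X/250$. From \eqref{newton},
$$G=\langle W(s'-s),s'-s\rangle-\langle g-\nabla b(s),s'-s\rangle\ge0.99\,t^2-\eta t\ge t^2/2-\eta^2.$$
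Proposition \ref{step}(i) gives $\ell^2\le3(\eta^2+\gamma)$, and we know that $\ell\le\omega$. If $\gamma\le\eta^2$, it follows that $\ell^4/\omega^2\le6\eta^2$. Otherwise $\ell^4/\omega^2\le\min\{6\gamma,36\gamma^2/\omega^2\}\le36\omega^{-2}\varphi(\gamma)$. Adding the bounds on $t^2$ and $\ell^4/\omega^2$ completes the proof.
\end{proof}

We now show that the gaps are paid for by the decrease of the residual. Number the tests of one phase $0,1,2,\dots$, and let $v_i$ be the vector $v$ at test $i$. Let $G_i,\gamma_i,X_i$, which are functions of $\xi$, belong to the calls made in Step 4 between tests $i-1$ and $i$.

\begin{proposition}\label{phase}
For every test $m$ of a phase with barrier parameter $\mu$,
\begin{equation}\label{budget}
\frac12\sum_{i=1}^m\E X_i+\frac{\|v_m\|^2}{\mu}\le\frac{\|v_0\|^2}{\mu}+1+c\sum_{i=1}^m\E\varphi(\gamma_i).
\end{equation}
\end{proposition}
\begin{proof}
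Index all quantities by the number of the test, and let $\Delta$ denote the difference between tests $i$ and $i-1$. Relation \eqref{uform}, monotonicity of $F_r$ and \eqref{pinv} give
$$\mu\,\E G_i\le\langle\Delta y,\Delta u\rangle=\langle\Delta\hat z,\Delta v\rangle.$$
Since $\hat z=z-v+\delta$ and $\Delta z=-v_{i-1}$, we have $\Delta\hat z=-v_i+\Delta\delta$. Thus
\begin{align*}
2\mu\,\E G_i&\le\|v_{i-1}\|^2-\|v_i\|^2-\|\Delta v\|^2+2\langle\Delta\delta,\Delta v\rangle\\
&\le\|v_{i-1}\|^2-\|v_i\|^2+\|\Delta\delta\|^2\\
&\le\|v_{i-1}\|^2-\|v_i\|^2+2\mu\,\E(\eta_{i-1}^2+\eta_i^2).
\end{align*}
Insert this in the last inequality of \eqref{charge} and sum over $i$:
$$\sum_{i=1}^m\E X_i+\frac{\|v_m\|^2}{\mu}\le\frac{\|v_0\|^2}{\mu}+12\sum_{i=0}^m\E\eta_i^2+c\sum_{i=1}^m\E\varphi(\gamma_i).$$
Finally, $12\eta_0^2\le1$, and $12\eta_i^2\le X_i/2$ for $i\ge1$ by \eqref{charge}.
\end{proof}

We can now prove the main result.

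\begin{theorem}\label{main}
Assume (A1)--(A3), and run Algorithm \ref{algN} with any $r>0$ and $0<\epsilon\le\sqrt{\nu\mu_0}$. Let $K$ and $J$ be the numbers of iterations and phases, which satisfy \eqref{KJ}. Let $n(\xi)$ be the number of Newton steps, accepted or rejected, computed in scenario $\xi$ after the initialization, and put
$$\Omega=\frac{\nu J}{\sigma^2}+\frac{\res(z_0)^2}{\mu_0}.$$
\begin{itemize}
\item[(a)] If the mappings are affine, then
$$\E\,n\le K+c\min\big\{\Omega,\ \sqrt{K\Omega}+\sqrt\nu J\big\},$$
and the expected number of matrix factorizations per scenario is at most $c\,(\sqrt{K\Omega}+\sqrt\nu J)$.
\item[(b)] In general,
$$\E\,n\le K+c\,(\Omega+\Gamma),$$
where $\Gamma$ is bounded by a constant that depends on the problem, the parameters and the starting data, but not on $\epsilon$. For every scenario tree, $\Gamma$ also satisfies $\Gamma\le8\bar\sigma h\sqrt\nu R^2/(\sigma\epsilon)$.
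\end{itemize}
\end{theorem}
\begin{proof}
In each scenario, Step 4 makes one call of Track per iteration. Let $n_k,X_k,\gamma_k$ belong to the call of iteration $k$, and define $\Gamma=\sum_k\E\varphi(\gamma_k)$. At the first test of the run, $\|v\|^2/\mu_0\le2\res(z_0)^2/\mu_0+8\nu$ by Proposition \ref{outer}. At the first test of each later phase, $\|v\|^2/\mu\le100\nu/\sigma^2$ by \eqref{start}. Adding \eqref{budget} over the phases, we obtain
\begin{equation}\label{total}
\sum_k\E X_k\le c\,(\Omega+\Gamma).
\end{equation}
The barrier reductions take $q(J-1)\le c\sqrt\nu J\le c\,\Omega$ steps in each scenario. Since $n_k\le1+cX_k$, it follows that $\E\,n\le K+c(\Omega+\Gamma)$.

\medskip\noindent\textit{Affine mappings.} Here $h=0$ and $\Gamma=0$. By the Cauchy--Schwarz inequality and \eqref{total}, $\sum_k\E\sqrt{X_k}\le c\sqrt{K\Omega}$. The bound $n_k\le1+c\sqrt{X_k}$ then gives the other term of the minimum.

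The Newton matrix changes only when $\mu$ changes or $\sref$ is reset. Between two consecutive resets, $s$ moves by more than $\omega$ in the norm $\|\cdot\|_{\sref}$. By \eqref{S1}, the values $t$ of the steps accepted in between add up to at least $(1-\omega)\omega$. Over the whole run these values add up to at most $\omega qJ+16\sum_k\sqrt{X_k}$, by Proposition \ref{track}. Taking expectations completes the proof of (a).

\medskip\noindent\textit{Bounds on $\Gamma$.} We have $\E\varphi(\gamma_k)\le\E\gamma_k=h\|z_{k+1}-z_k\|^2/\sqrt\mu$, with $\mu\ge\sigma^2\epsilon^2/(50\nu)$. So \eqref{sumv} gives the explicit bound.

For the other bound, note that our run is an initial part of the run with $\epsilon=0$, whose phases are finite. For phase $j$ of that run, let $\Gamma_j$ be its contribution to $\Gamma$, let $V_j$ be the maximum of $\|v\|^2/\mu$ over its tests, and let $\Sigma_j$ be the sum of $\|z_{k+1}-z_k\|^2$ over its iterations. Since $\E|v(\xi)|^4\le\|v\|^4/p_{\min}$ and $\varphi(\gamma)\le\gamma^2$,
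$$\Gamma_j\le h^2V_j\Sigma_j/p_{\min}.$$
On the other hand, \eqref{budget} and \eqref{start} give $V_j\le101\nu/\sigma^2+c\,\Gamma_j$ after the first phase. By \eqref{sumv}, the series $\sum_j\Sigma_j$ converges, so $\Sigma_j\to0$. The two inequalities then imply $V_j\le202\nu/\sigma^2$ for all large $j$. Hence $\sum_j\Gamma_j<\infty$, and this sum bounds $\Gamma$ for every $\epsilon$.
\end{proof}

The theorem measures work on average over the scenarios. In a parallel implementation one waits for the slowest scenario, and the cost is still additive.

\begin{corollary}\label{par}
Under the assumptions of Theorem \ref{main}, with $\Gamma=0$ in the affine case,
$$\sum_k\max_\xi n_k(\xi)\le K+c\,(\Omega+\Gamma)/p_{\min}.$$
In particular, in all but $c(\Omega+\Gamma)/p_{\min}$ iterations, Step 4 takes exactly one Newton step in every scenario.
\end{corollary}
\begin{proof}
Use $\max_\xi(n_k(\xi)-1)\le\E(n_k-1)/p_{\min}$, \eqref{charge} and \eqref{total}.
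\end{proof}

The linear convergence of the PHA is preserved as well.

\begin{corollary}\label{lin}
In addition to the assumptions of Theorem \ref{main}, suppose that $\dist(z,Z^*)\le\kappa\res(z)$ whenever $\dist(z,Z^*)\le R$. Then
$$K\le1+\bar\sigma\kappa^2\max\{0,\log(\bar\sigma R^2/\epsilon^2)\}.$$
Consequently, for fixed $\sigma$, $\E\,n=O\big((\kappa^2+\nu)\log(1/\epsilon)\big)$ as $\epsilon\to0$.
\end{corollary}
\begin{proof}
By Proposition \ref{outer}, each iteration multiplies $\dist(z_k,Z^*)^2$ by at most $1-1/(\bar\sigma\kappa^2)$. An iteration is performed only if $(1+\sigma)\|d\|>\epsilon$, and by \eqref{fejer} this requires $\dist(z_k,Z^*)^2\ge\epsilon^2/\bar\sigma$. The bound on $K$ follows, and Theorem \ref{main} gives the rest.
\end{proof}

The hypothesis of Corollary \ref{lin} follows from the outer Lipschitz condition of \cite{BLP23}. That condition gives the error bound where $\res(z)$ is below some positive threshold, and elsewhere it suffices to enlarge $\kappa$, because $\dist(z,Z^*)\le R$. In particular, the hypothesis holds for affine mappings and polyhedral sets \cite{Rob81}.

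\section{Implementation issues and an example}\label{sec:impl}

Algorithm \ref{algN} needs centered states for its first subproblems. They can always be obtained from the strictly feasible points in (A3). If $y$ is such a point, then $(y,F_r(y),\nabla b(s))$ has defect zero for $z^-=y+F_r(y)+\mu_0A^\top\nabla b(s)$. One call of Track from $z^-$ to $z_0(\xi)$ then gives the required state. This cost is paid once, does not depend on $\epsilon$, and is not included in Theorem \ref{main}.

For affine mappings and bounded sets there is an explicit start. Let $y(\xi)$ be the analytic center of $C(\xi)$, that is, the minimizer of $b(Ay+a)$ over $E$. It involves neither $F$ nor $r$. Since $A^\top\nabla b(s)\perp E^0$, the triple $(y,\,z_0-y,\,\nabla b(s))$ is a state for $(z_0,\mu)$ for every $\mu$. Choose
\begin{equation}\label{mu0}
\mu_0\ge\max\Big\{\|x_0-y\|^2,\ \beta^{-2}\max_\xi|z_0(\xi)-y(\xi)-F_r(y(\xi),\xi)|^2\Big\}.
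\end{equation}
Then all these states are centered, and \eqref{near} gives $\res(z_0)\le3\sqrt{\nu\mu_0}$. Hence $\Omega\le10\nu J/\sigma^2$, and Theorem \ref{main}(a) becomes \eqref{headline}. The mappings and the parameter $r$ affect the overhead only through $\log\mu_0$.

In the affine case, the expectation in Theorem \ref{main} can be replaced by the arithmetic mean over the scenarios, which measures the total work. It suffices to use the barrier parameter $\mu/(|\Xi|p(\xi))$ in scenario $\xi$, including at the initialization. The bounds on $\|\delta\|$ and in \eqref{epsmon} are unchanged, and the proof of Proposition \ref{phase} then produces arithmetic means of $G_i$ and $\eta_i^2$.

\subsection{Application example}

Consider the two-stage energy game of \cite{BLP23}. Two companies own $m=m_1+m_2$ production units. Unit $j$ produces $x_j^1,x_j^2\ge0$ in the two stages, subject to a capacity constraint $x_j^1+x_j^2\le\mathrm{cap}_j(\xi)$ with $\mathrm{cap}_j(\xi)>0$. Costs are linear, and at stage $i$ the price decreases with slope $\alpha^i>0$ in the total output. The mapping $F(\cdot,\xi)$ is affine, and its matrix $M_\xi$ has one diagonal block per stage, equal to
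$$\alpha^i\,B\begin{pmatrix}2&1\\1&2\end{pmatrix}B^\top.$$
Here the two columns of $B\in\R^{m\times2}$ indicate the units of each company. Thus $M_\xi$ is positive semidefinite, has rank at most four, and satisfies $\|M_\xi\|\ge3\alpha^1m/2$. The feasible set is a nonempty polytope, so (A1) holds. The fixed-point solver of \cite{BLP23} is guaranteed to converge for $r>\max_\xi\|M_\xi\|$, a threshold that grows with $m$.

For Algorithm \ref{algN}, the logarithmic barrier has $\nu=3m$, and the analytic center is $x_j^1=x_j^2=\mathrm{cap}_j(\xi)/3$. The Newton matrix is block diagonal with $2\times2$ blocks, plus a matrix of rank at most four. By the Woodbury formula, a Newton step costs $O(m)$ arithmetic operations, the same order as a fixed-point step. With the start \eqref{mu0}, the scenario-wise parameters described above (with $\mu_0$ enlarged accordingly) and a fixed $\sigma$, the whole run therefore costs
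$$O\big(|\Xi|\,m\,(K+mJ)\big)$$
arithmetic operations, for every $r>0$. Moreover, Corollary \ref{lin} applies. In this bound, the choice of $r$ affects the subproblem solver only through the logarithm $J$, so $r$ can be chosen to suit the outer iteration.

\section{Conclusions and future work}

Under (A1)--(A3) and after a one-time initialization, progressive hedging can be implemented for any proximal parameter with one Newton step per scenario and iteration, plus an overhead that is logarithmic in the accuracy. The reason is that every costly change in the scenario solutions is accompanied by a decrease of the residual, up to errors that can be absorbed. The proofs use only that $\N$ and $\M$ are orthogonal complements, so they apply equally to other linkage subspaces, such as those of consensus problems.

The result does not improve the number of outer iterations, and it gives no guarantee for the undamped semismooth Newton method. Our absolute constants are large, and we report no numerical experiments; a practical version should use wider acceptance thresholds and longer barrier reductions. We do not know whether $\nu$ can be replaced by $\sqrt\nu$ in \eqref{headline}, or whether the factor $1/p_{\min}$ can be removed from Corollary \ref{par} by letting slow scenarios lag behind.

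\end{document}
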